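# SOLVING TOTALLY UNIMODULAR CONVEX INTEGER PROGRAMS WITH POLYNOMIALLY BOUNDED DATA IN $(mn)^{1+o(1)}$ EXPECTED TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of a separable convex function of $(\mu, A\mu)$ over integer vectors $\mu$, where $A$ is an arbitrary $m\times n$ totally unimodular matrix. The convex cost flow problem and the convex cost integer dual network flow problem are special cases. We assume that the cost functions are integer valued and given by oracles. When the bounds on the variables and the function values are polynomially bounded, we solve the problem exactly in $\tilde O(mn)+(m+n)^{1+o(1)}$ expected time, which is almost linear in the number of entries of $A$. For square matrices, this improves on the bounds known to us even for linear costs. The first term pays for a Seymour decomposition of $A$. It yields a randomized test of total unimodularity with one-sided error that runs in $\tilde O(mn)$ time, whereas Truemper's deterministic test of 1990 takes $O((m+n)^3)$ time. Once the decomposition is known, each further instance with the same matrix and polynomially bounded data is solved deterministically in $(m+n)^{1+o(1)}$ time.

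## 1. INTRODUCTION

The subject of this paper is the following integer program:

$$\text{Minimize } \sum_{i=1}^m F_i(w_i)+\sum_{j=1}^n B_j(\mu_j) \tag{1a}$$

subject to

$$A\mu=w, \tag{1b}$$

$$l\le(\mu,w)\le u,\qquad \mu \text{ and } w \text{ integer}. \tag{1c}$$

**Assumption 1.** *The $m\times n$ matrix $A$ is totally unimodular. It is given as an array, with no information about its structure.*

**Assumption 2.** *The bounds are integers of magnitude at most $U$. Each cost function is convex, takes integer values of magnitude at most $W$ at the integers between its bounds, and is evaluated by an oracle in one step.*

We extend the functions linearly between successive integers. Let $N=m+n$ and $\beta=\log(2NUW)$, where $U,W\ge1$. The notation $\tilde O$ hides powers of $\log N$. "With high probability" means with probability at least $1-N^{-c}$, for any fixed $c$.

If $A$ is a node-arc incidence matrix, then (1) is the convex cost flow problem. If $A$ is the transpose of such a matrix, then (1) is the dual network flow problem. Ahuja, Hochbaum and Orlin [2003] solved the latter in $O(nm\log(n^2/m)\log(nU))$ time, and so showed that it can be handled as fast as cost scaling handles minimum cost flows. Their method rests on the duality between tensions and flows in one graph. A general totally unimodular matrix has no underlying graph. We ask whether it can nevertheless be handled at the speed of a network.

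We show that (1) can be solved, or found infeasible, in expected time

$$\tilde O(mn)+O\big(N^{1+\varepsilon}\beta^{O(1/\varepsilon)}\big) \tag{2}$$

for every fixed $\varepsilon\in(0,1]$. The second term becomes $N^{1+o(1)}$ whenever $\beta=N^{o(1)}$. The bound follows from two results.

(1) By Seymour's [1980] theorem, the solutions of (1b) can be described by flow spaces, tension spaces and spaces of constant size, joined along a tree. We find such a description by a randomized algorithm in $\tilde O(mn)$ time. Separations are read off from the solutions of random linear systems. These systems can be solved quickly because decompositions of the two halves of $A$, found recursively, let us multiply by $A$ in $\tilde O(N)$ time. This is done in Sections 3 and 4.

(2) Given the tree, we solve (1) deterministically within the second term of (2). The algorithm replaces small subtrees by a few of their optimal solutions, and it solves the remaining problem by minimum cost flow computations. This is done in Section 5.

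Section 2 develops the properties of the trees, and Section 6 gives applications. Unlike the algorithm of Ahuja, Hochbaum and Orlin, ours is randomized and its running time depends on $\log W$. Moreover, the first term of (2) counts all entries of $A$, not only the nonzero ones.

We turn to earlier work. Hochbaum and Shanthikumar [1990] solved (1) in polynomial time through a sequence of linear programs, and Karzanov and McCormick [1997] did so by canceling circuits. Minimum cost flows with polynomially bounded data can now be found in almost linear time (Chen et al. [2022], van den Brand et al. [2023]). A recent preprint of Wice [2026] gives a nearly linear bound. For general totally unimodular matrices, the best bounds known to us come from linear programming. They involve matrix multiplication time (Cohen, Lee and Song [2019]) or a term $\min(m,n)^{2.5}$ (van den Brand et al. [2021]). The fastest earlier decomposition algorithm known to us is the $O(N^3)$ algorithm of Truemper [1990].

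We borrow several ideas. Linial, Lovász and Wigderson [1988] read graph connectivity from randomly weighted linear systems. Our use of maximal small sides of separations resembles Grohe's [2016] treatment of graphs. Replacing one side of a sum by costs on the connecting elements is a familiar device; see, for example, Artmann, Weismantel and Zenklusen [2017]. Superadditivity along conformal decompositions is used as in Hemmecke, Onn and Weismantel [2011]. Other sources are named where we use them.

## 2. Properties of Network Trees

A subspace $L\subseteq\mathbb R^E$ is *regular* if each nonzero vector of minimal support is a multiple of a $\{0,\pm1\}$ vector, called a *circuit vector*. We use the following classical facts (see Truemper [1992] or Oxley [2011]).

- The space $L(A)=\{(\mu,A\mu)\}$ is regular if and only if $A$ is totally unimodular.
- Coordinate projections and orthogonal complements of regular spaces are regular.
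- The integer vectors of a regular space, taken modulo 2, form the cycle space of its matroid. This reduction commutes with projections and complements.
- Each integer vector of a regular space is a sum of circuit vectors that conform to it in sign.
- A separable convex function with integer breakpoints and bounds that has a minimizer on a regular space has an integer one.

We call a space *basic* if it consists of the circulations of a directed graph, or of the tensions of a directed graph, or is a regular space on at most ten elements.

A *network tree* is a tree in which each node $v$ has a nonempty set $E_v$ of elements and a basic space $L_v\subseteq\mathbb R^{E_v}$. Nonadjacent nodes have disjoint sets. Adjacent nodes $u,v$ share a *port* $Z=E_u\cap E_v$ of 0, 1 or 3 elements. If $|Z|=3$, we require the indicator vector $\mathbf 1_Z$ to belong to both $L_u$ and $L_v$. The *size* of the tree is $s=\sum_v|E_v|$. Let $E$ be the set of elements that are in no port, and let

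$$\hat L=\{\xi:\ \xi|_{E_v}\in L_v \text{ for all } v\}.$$

The tree *represents* the projection $L$ of $\hat L$ on $E$.

A *binary network tree* is defined in the same way, with the spaces reduced modulo 2. A *cycle* of such a tree is a binary vector whose restriction to each node lies in the node's space. A *cocycle* is one whose restriction to each node is orthogonal to the node's space. The complement of an intersection is the sum of the complements. Hence the projections on $E$ of the cycles and of the cocycles are orthogonal complements.

**Lemma 1.** *Given a binary network tree and prescribed values on some elements of $E$, we can find a cycle with these values, or determine that there is none, in $O(s)$ time. The same holds for cocycles.*

**Proof.** For a single node this takes linear time. In the cycle space of a graph, we meet the parity demands at the vertices using a spanning forest of the unprescribed edges. In a cut space, we propagate vertex labels along the prescribed edges.

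Root the tree and work upward. At each node, we find the set $\mathcal A$ of values on its parent port that extend to its subtree, by trying all of the at most eight values. We stop if $\mathcal A$ is empty. Otherwise it is an affine space, and we claim that the parent can enforce it by prescribing values. This is clear if the port $Z$ has at most one element, so let $|Z|=3$.

For cycles, both $\mathcal A$ and the parent's space are invariant under adding $\mathbf 1_Z$. Modulo $\mathbf 1_Z$, the set $\mathcal A$ is a point, a line in the direction of a unit vector, or the whole plane. We prescribe three, two or no elements, respectively. For cocycles, the vectors on both sides have even weight on $Z$, and we prescribe three, one or no elements. A downward pass then constructs the vector. ♦

**Lemma 2.** *In a network tree, each cycle is congruent modulo 2 to a $\{0,\pm1\}$ vector of $\hat L$. The projection of each cocycle is congruent to a $\{0,\pm1\}$ vector of $L^\perp$. These vectors can be found in $O(s)$ time. The spaces $\hat L$ and $L$ are regular, and their reductions consist of the cycles and of their projections.*

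**Proof.** Given a cycle, add $\mathbf 1_Z$ wherever necessary so that it has at most one nonzero entry on each port. Lift it in each node separately, by orienting an Eulerian subgraph or a cut, or by table lookup. Going down the tree, negate a node's vector if it disagrees with its parent's on their port. Finally, undo the first step by adding $\pm\mathbf 1_Z$, with the sign that keeps the entries in $\{0,\pm1\}$.

For a cocycle, lift it in each node to $L_v^\perp$. On a port with three elements, a lift is orthogonal to $\mathbf 1_Z$ and so is determined up to sign. Choose the signs so that adjacent lifts cancel on their port, and add the lifts.

Now let $\xi\in\hat L$ be a primitive integer vector of minimal support. Its reduction is a nonzero cycle, whose lift has no larger support. The lift therefore equals $\pm\xi$. Thus $\hat L$ is regular, and the other statements follow. ♦

**Lemma 3.** *Let $g$ be a circuit vector of $\hat L$ that does not vanish on $E$, and let $Z$ be a port with three elements. After adding an integer multiple of $\mathbf 1_Z$, the restriction of $g$ to $Z$ is zero or a signed unit vector.*

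**Proof.** By minimality, the support of $g$ does not contain $Z$. So we need only exclude the restriction $(1,-1,0)$. In that case the support of $g+\mathbf 1_Z$ arises from a circuit by removing one element and adding another, so the vectors supported on it form a line. Then $g+\mathbf 1_Z$ has minimal support. It has the entries 2 and 1, contrary to regularity. ♦

The next lemma adapts the bitwise rounding of flows (Cohen [1995]).

**Lemma 4.** *Let $h$ be a separable convex function on $\mathbb R^E$ with integer breakpoints and bounds. Let $\xi\in\hat L$ have finite cost, with $2^b\xi$ integer. In $O(bs)$ arithmetic operations we can find an integer $\xi'\in\hat L$ with $h(\xi')\le h(\xi)$ and $\|\xi'-\xi\|_\infty<1$.*

**Proof.** If $b\ge1$, let $\eta$ be the lift of $2^b\xi \bmod 2$ from Lemma 2. The two vectors $\xi\pm2^{-b}\eta$ have denominator $2^{b-1}$. Each coordinate that changes stays in one unit interval, where its cost is linear. So the two vectors have average cost $h(\xi)$. Keep the cheaper one and repeat. ♦

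## 3. Finding Separations

In this section we regard a simple binary matroid as a set $M$ of distinct nonzero vectors over $GF(2)$. We write $\langle X\rangle$ for the span of $X$ and $r(X)$ for its rank. The connectivity function

$$\lambda(X)=\dim\big(\langle X\rangle\cap\langle M-X\rangle\big)=r(X)+r(M-X)-r(M)$$

is symmetric, submodular and invariant under duality. The matroid is *3-connected* if $\lambda(X)\ge\min\{2,|X|,|M-X|\}$ for all $X$. When $\lambda(X)=2$, let $Z(X)$ consist of the three nonzero vectors of $\langle X\rangle\cap\langle M-X\rangle$.

We need the following results of Seymour [1980]; see also Truemper [1992, Chapter 11].

**Property 1.** *Let $M$ be 3-connected and regular.*

(a) *If $\lambda(X)=2$ and $|X|,|M-X|\ge4$, then $(M-X)\cup Z(X)$ is isomorphic to a minor of $M$.*

(b) *Either $M$ is graphic, cographic or the ten-element matroid $R_{10}$, or it has a partition $(Y_1,Y_2)$ with $\lambda(Y_1)=2$ and $r(Y_1),r(Y_2)\ge4$.*

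The partition in (b) extends the 3-separation of an $R_{12}$ minor, both of whose sides have rank 4. We also use the following immediate consequence of the definition of $Z(X)$.

**Property 2.** *Let $X_1,\dots,X_t$ be disjoint sets with $\lambda(X_j)=2$. If $x_j\in\langle X_j\rangle$ for all $j$ and $\sum_jx_j\in\langle M-\bigcup_jX_j\rangle$, then $x_j\in\langle Z(X_j)\rangle$ for all $j$.*

**Lemma 5.** *If $M$ is 3-connected and regular, $\lambda(X)=2$ and $|X|\ge4$, then $M'=(M-X)\cup Z(X)$ is 3-connected and regular.*

**Proof.** Regularity follows from Property 1(a), unless $|M-X|\le3$. In that case $M'$ is binary with at most six elements, and so is regular.

Partition $M'$ into $Y_1$ and $Y_2$, where $Y_2$ contains at least two vectors of $Z(X)$ and hence spans all three. Let $Y=Y_1-Z(X)$. By Property 2, $\langle Y\rangle\cap\langle M-Y\rangle\subseteq\langle Y_2\rangle$. If $|Y|\ge2$, this shows that the partition has connectivity at least 2. Otherwise it shows that $Y_1\subseteq\langle Y_2\rangle$, and the connectivity is $|Y_1|$. ♦

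For disjoint sets $S$ and $T$, let $\kappa(S,T)=\min\{\lambda(X):S\subseteq X\subseteq M-T\}$. Let $G$ be a binary matrix of full row rank that represents $M$ or its dual. Let $D$ be a diagonal matrix of indeterminates $d_e$, $e\in M$. Define

$$K=GDG^{\mathsf T},\qquad P=G^{\mathsf T}K^{-1}G. \tag{3}$$

The matrix $K$ is nonsingular by the Cauchy-Binet formula.

**Lemma 6.** *For disjoint $S,T\subseteq M$, the submatrix $P[S,T]$ has rank $\kappa(S,T)$.*

**Proof.** By duality we may assume that $G$ represents $M$. Let $S'\subseteq S$ and $T'\subseteq T$ have $q$ elements each, and let $G_X$ denote the columns indexed by $X$. We have

$$\det(K+tG_{T'}G_{S'}^{\mathsf T})=\det K\cdot\det(I+tP[S',T']).$$

Expanding the left side by the Cauchy-Binet formula and comparing coefficients of $t^q$ gives

$$\det K\cdot\det P[S',T']=\sum_J\det[G_J\ G_{S'}]\,\det[G_J\ G_{T'}]\prod_{e\in J}d_e. \tag{4}$$

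So this minor is nonzero exactly when some $J$ disjoint from $S'\cup T'$ makes both $J\cup S'$ and $J\cup T'$ bases. If such a $J$ exists and $S\subseteq X\subseteq M-T$, then $r(X)\ge|J\cap X|+q$ and $r(M-X)\ge|J-X|+q$. Hence $\lambda(X)\ge q$.

Conversely, Tutte's [1965] linking theorem gives a minor on $S\cup T$ in which $\lambda(S)=\kappa(S,T)$. Obtain it by contracting an independent set $J_0$ and deleting a coindependent set. In the minor, let $I_S$ and $I_T$ be bases of $S$ and $T$. Choose $S'\subseteq I_S$ and $T'\subseteq I_T$ so that $I_S\cup(I_T-T')$ and $I_T\cup(I_S-S')$ are bases of the minor. Then $|S'|=|T'|=\kappa(S,T)$, and $J=J_0\cup(I_S-S')\cup(I_T-T')$ is as required. ♦

We need only minors of order at most 3. We substitute for the $d_e$ random elements of a field of characteristic 2 whose size is a sufficiently large power of $N$. For $|M|=O(N)$, the Schwartz-Zippel lemma shows that $\det K$ and all the relevant nonzero polynomials (4) remain nonzero with high probability. We assume that they do.

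For the rest of this section, $M$ is 3-connected and regular, and it has $\nu=O(N)$ elements, with $\nu>2^{12}$. We know a basis of $M$. Let $\rho$ be the smaller of its rank and corank. Call $X$ *balanced* if $\lambda(X)=2$ and $|X|,|M-X|\ge\nu/100$.

**Lemma 7.** *If a balanced set exists, then we can find one with high probability using $\tilde O(1)$ products of $P$ with vectors and $\tilde O(\rho\nu)$ further time.*

**Proof.** Let $X$ be balanced, with $|X|\le\nu/2$. Choose disjoint pairs $S$ and $T$ at random. With constant probability $S\subseteq X\subseteq M-T$, and we assume this.

Every set between $S$ and $M-T$ has $\lambda\ge2$, with equality for these two sets. By submodularity, those with $\lambda=2$ are closed under union and intersection. Let $\operatorname{cl}(Q)$ be the smallest of them that contains $Q$. Then $\operatorname{cl}(Q)=S\cup\bigcup_{q\in Q}\operatorname{cl}(q)$.

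For distinct $q,e\notin S\cup T$, we have $e\in\operatorname{cl}(q)$ if and only if $\kappa(S+q,T+e)=3$. By Lemma 6, this holds if and only if the $(q,e)$ entry of

$$P'=P-P[M,T]\,P[S,T]^{-1}P[S,M]$$

is nonzero. A random combination of the rows of $P'$ indexed by $Q$ therefore reveals $\operatorname{cl}(Q)$ with high probability.

Sample $O(\log N)$ columns of $P'$ to estimate all the sizes $|\operatorname{cl}(q)|$ within $\nu/10$. Call $q$ *light* if its estimate is at most $0.6\nu$. Every element of $X-S$ is light, and every light element has $|\operatorname{cl}(q)|\le0.7\nu$. Order the light elements. By binary search, find the shortest prefix whose closure has at least $\nu/100$ elements; Schudy [2008] uses a similar search. This closure has at most $0.71\nu$ elements, so it is balanced.

We repeat the experiment $O(\log N)$ times. A candidate is checked in $O(\rho\nu)$ time, because $\lambda$ is the sum of the ranks of two blocks of the matrix in standard form. ♦

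When there is no balanced set, a single round of splitting suffices.

**Lemma 8.** *Suppose that no balanced set exists. Within the bounds of Lemma 7, we can find with high probability disjoint sets $X_1,\dots,X_t$, possibly none, with $\lambda(X_j)=2$ and $4\le|X_j|<\nu/100$, such that*

$$M_0=\Big(M-\bigcup_jX_j\Big)\cup\bigcup_jZ(X_j) \tag{5}$$

*is graphic, cographic or $R_{10}$.*

**Proof.** Call a set *small* if it has $\lambda\le2$ and fewer than $\nu/100$ elements. By hypothesis, a set with $\lambda\le2$ is small or has a small complement. If two small sets share at least two elements, then their union has $\lambda\le2$ by submodularity and 3-connectivity. It has fewer than $\nu/50$ elements, and so it is small. Therefore:

$$\text{two distinct maximal small sets share at most one element.} \tag{6}$$

**Step 1: Listing the maximal small sets.** Choose a random triple $T$. Associate with each $e\notin T$ the vector $P[e,T]$. By Lemma 6 and 3-connectivity, these vectors are distinct points of a projective plane. A set of them is collinear exactly when it is contained in a set that avoids $T$ and has $\lambda\le2$. So the maximal collinear sets, which we call *lines*, are the maximal sets that avoid $T$ and have $\lambda\le2$.

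A set of at least four elements that avoids the known basis has $\lambda=r\ge3$. By duality, a set of at least four elements inside the basis also has $\lambda\ge3$. Thus every line with at least four elements meets both the basis and its complement. One of these two sets has $\rho$ elements. Sorting the lines through each of them lists all lines with at least four elements in $\tilde O(\rho\nu)$ time. We keep the small ones.

Let $F$ be a maximal small set with $|F|\ge4$. The triple $T$ meets $F$ with probability at most $0.03$. By (6), the first two elements of $T$ lie in just one maximal small set, so $T$ lies in a small set with probability at most $0.01$. If neither event occurs, then the line containing $F$ does not have a small complement. It is therefore small and equals $F$. After $O(\log N)$ repetitions, the list contains every such $F$ with high probability.

**Step 2: Choosing the sets.** Scan the list in order of decreasing size. If the current set has at least four unclaimed elements, call it $F_j$, and let $X_j$ claim these elements. After a set has been scanned it has at most three unclaimed elements. Hence the $F_j$ are distinct maximal small sets.

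We obtain $X_j$ from $F_j$ by subtracting $X_1,\dots,X_{j-1}$ in turn. For an intermediate set $Y$, symmetry and submodularity give

$$\lambda(Y-X_i)+\lambda(X_i-Y)\le\lambda(Y)+\lambda(X_i).$$

By (6), $|X_i-Y|\ge3$, so $\lambda(X_i-Y)\ge2$. Induction gives $\lambda(X_j)=2$. Write $Z_j=Z(X_j)$.

**Step 3: The matroid $M_0$ is 3-connected and regular.** If $z\in Z_i\cap M$, then $X_i+z$ has $\lambda\le2$ and is small, so $z\in F_i$ by (6). It follows that $|Z_i\cap X_j|\le1$ for $i\ne j$.

Replace $X_1,X_2,\dots$ by $Z_1,Z_2,\dots$ one at a time. When we reach $X_j$, its current complement contains two vectors of each earlier $Z_i$. By Property 2, the span of this complement meets $\langle X_j\rangle$ exactly in $\langle Z_j\rangle$. A vector of $Z_i\cap X_j$ belongs to $Z_j$, and so is not lost. Thus Lemma 5 applies at each step, and the final result is $M_0$.

**Step 4: Applying Property 1(b).** Suppose that $M_0$ has a partition $(Y_1,Y_2)$ of connectivity 2 in which both sides have rank at least 4. Assign each $j$ to the side that contains at least two vectors of $Z_j$. Let $\hat Y_i$ consist of the unclaimed elements of $M$ in $Y_i$, together with the sets $X_j$ assigned to $Y_i$. By Property 2,

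$$\langle\hat Y_1\rangle\cap\langle\hat Y_2\rangle\subseteq\langle Y_1\rangle\cap\langle Y_2\rangle.$$

So one of the two sets, say $\hat Y_1$, lies in a maximal small set $F$.

Let $Y$ consist of the vectors of $Y_1$ that are unclaimed elements of $M$ or belong to some $Z_j$ assigned to $Y_1$. If no $j$ is assigned to $Y_1$, then $|Y|\le3$, because $F$ has at most three unclaimed elements. If some $j$ is assigned to $Y_1$, then $F=F_j$ by (6). This $j$ is then unique, $F$ has no unclaimed element, and $Y\subseteq Z_j$. In both cases $r(Y)\le3$.

The vectors of $Y_1-Y$ lie in the two-dimensional space $\langle Y_1\rangle\cap\langle Y_2\rangle$. Hence $r(Y)\ge2$, and the connectivity of $Y$ in $M_0$ is

$$r(Y)+r(Y_2)-r(M_0)=2-\big(r(Y_1)-r(Y)\big)\le1.$$

This contradicts Step 3. Property 1(b) completes the proof. ♦

## 4. Transformation to a Network Tree

We first construct a binary network tree for the columns of $[A\ I]$ modulo 2. The signs are restored at the end.

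A *piece* is a 3-connected regular matroid $M$ with *labels* attached to its vectors. The labels are elements of the tree under construction, and a vector may carry any number of them. A cycle of the piece is a set of labels whose vectors sum to zero.

To *split* a piece along disjoint sets $X_1,\dots,X_t$ with $\lambda(X_j)=2$, we replace it by the *outer parts* $X_j\cup Z_j$ and the *center* (5). Three new labels on $Z_j$ form the port between outer part $j$ and the center. Each old label goes to a part that contains its vector.

The three labels of an old port can always go to the same part. If two of their vectors lie in one $X_j$, then the third lies in $X_j\cup Z_j$. Otherwise, any of them that lies in some $X_j$ is the sum of two vectors outside $X_j$, and so lies in $Z_j$. All three then lie in the center.

The span of outer part $j$ meets the span of all other parts in $\langle Z_j\rangle$. Hence a set of old labels sums to zero exactly when new labels can complete it to a cycle in every part. So splitting preserves the represented space, however the sets were chosen.

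We keep each piece in standard form, with rows indexed by a basis $I$. Let $\Lambda(X)$ be the column space of the block with rows $I\cap X$ and columns outside $X$. Then

$$\langle M-X\rangle=\Lambda(X)\oplus\langle I-X\rangle,\qquad \langle Z(X)\rangle=\Lambda(X)\oplus\Lambda(M-X).$$

To replace $X$ by $Z(X)$, we delete the columns of $X$ and append those of $Z(X)$. Of the rows in $I\cap X$, we keep only $\dim\Lambda(X)$ rows on which $\Lambda(X)$ projects bijectively. We merge equal columns. The result is again in standard form. Doing this for all $X_j$ gives the center, and doing it for $M-X_j$ gives outer part $j$. In particular:

**Property 3.** *The matrix of an outer part is a submatrix of its parent's matrix, with at most three columns appended.*

When the $X_j$ have at least four elements, each of them meets both $I$ and its complement, so $t\le\rho$. All the new matrices can then be written down in $\tilde O(\rho\nu)$ time.

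Call a piece *large* if it has more than $2^{12}$ vectors. The algorithm is as follows.

```
procedure decompose(A);
begin
    if A has one entry then return a tree with one node;
    halve the longer side of A and decompose both halves;
    decompose the matroid of A by 1-sums and 2-sums;
    while an unfinished large piece exists do
        if Lemma 7 finds a balanced set then split along it
        else split along the sets of Lemma 8 and finish the center;
    finish the other pieces by exhaustive search;
end;
```

The 1-sums and 2-sums correspond to the components and the split decomposition of the bipartite graph of $A$. They can be found in $O(mn)$ time (Charbit, de Montgolfier and Raffinot [2012]). The resulting nodes have total size $O(N)$. Each is a circuit, a cocircuit or a 3-connected matroid whose standard form is given by a submatrix of $A$. Nodes of the first two kinds are graphic.

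We finish a center by applying the graph realization algorithm of Bixby and Wagner [1988] to its matrix and to the transpose. This takes time nearly linear in the number of entries. A piece of bounded size is split repeatedly along the partitions of Property 1(b), each of which lowers the rank of both sides.

Passing from vectors to labels deletes some elements and adds parallel ones, which preserves graphic and cographic matroids. The matroid $R_{10}$ has no triangle. There we put the labels of each vector in a separate node of rank one, joined by a port of one element.

The algorithm reports failure if a proposed set does not have $\lambda=2$, if a piece cannot be finished, or if the time bound below is exceeded.

**Lemma 9.** *The procedure runs in $\tilde O(mn)$ time. Any tree that it returns represents $L(A)$ modulo 2. If $A$ is totally unimodular, then with high probability it returns a tree of size $O(N\log N)$.*

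**Proof.** We have already shown that splitting is correct. Let $A$ be totally unimodular. Its submatrices are then totally unimodular, and all pieces are 3-connected and regular by Lemma 5. The two sides of a balanced split can be viewed as the outer parts of $X$ and $M-X$. So every unfinished child of a large piece is an outer part, with at most $0.99\nu+3$ vectors. There are therefore $O(\log N)$ generations of large pieces.

Let $p$ denote either rank or corank. The value of $p$ for outer part $j$ exceeds by at most 3 the number of basic, respectively nonbasic, elements in $X_j$. It is also at most the parent's value, by Property 1(a). Use the first bound for a piece with two or more large children, and the second for a piece with one. We find that the sum of $p-6$ over the large pieces does not increase from one generation to the next. For the initial pieces this sum is at most $m$ for the rank and at most $n$ for the corank.

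A large piece is simple and cosimple, so $p\ge12$. Hence in each generation the ranks sum to at most $2m$, and the coranks sum to at most $2n$. Each generation thus creates $O(N)$ ports, which proves the bound on the size. All work other than products with $P$ takes $\tilde O(mn)$ time per generation.

It remains to multiply by $P$. A binary product with one half of $A$ amounts to completing a cycle from its values on the columns. A product with the transpose amounts to completing a cocycle. By Lemma 1, the trees of the two halves therefore let us multiply by $A$ and by $A^{\mathsf T}$ in $\tilde O(N)$ time. Over the extension field, we treat the $O(\log N)$ bit positions separately.

By Property 3, the matrix of any large unfinished piece is a submatrix of $[A\ I]$ with $O(\log N)$ explicit columns appended. We can thus multiply by it and by its transpose in $\tilde O(N)$ time. In (3), choose the representation $G$ that has $\rho$ rows. Wiedemann's [1986] algorithm solves a nonsingular system of order $\rho$ over a finite field, with high probability, using $\tilde O(\rho)$ matrix-vector products and $\tilde O(\rho^2)$ other operations. So a product with $P$ costs $\tilde O(\rho N)$. Over one generation the total is $\tilde O(N\min\{m,n\})=\tilde O(mn)$.

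The recursion on halves has $O(\log N)$ levels, and the matrices at each level have at most $mn$ entries in total. A union bound over all random steps completes the proof. ♦

**Theorem 1.** *There is a randomized algorithm that, given an $m\times n$ matrix $A$ with entries in $\{0,\pm1\}$, runs in $\tilde O(mn)$ time and either reports failure or returns a network tree of size $O(N\log N)$ that represents $L(A)$. If it returns a tree, then $A$ is totally unimodular. If $A$ is totally unimodular, then it returns a tree with high probability.*

**Proof.** Apply Lemma 9, and reject a tree that exceeds the size bound. Orient each graph arbitrarily, and use a fixed signing for $R_{10}$. The ports with three elements in a node are disjoint circuits. We can therefore reverse elements so that each $\mathbf 1_Z$ belongs to the node's space. By Lemma 2, the resulting tree represents $L(A')$ for some totally unimodular $A'\equiv A \pmod 2$.

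Lemmas 1 and 2 give any column of $A'$ from its fundamental circuit, and any row from its fundamental cocircuit, in $\tilde O(N)$ time. We compute all columns or all rows, whichever are fewer. By Camion's theorem (see Truemper [1992, Chapter 9]), $A$ is totally unimodular if and only if it arises from $A'$ by negating rows and columns. A search of the bipartite graph finds the required signs, or shows that there are none, in $O(mn)$ time. In the first case we reverse the corresponding elements of the tree. In the second we report failure. ♦

## 5. Recursive Improvement Algorithm

We are now given a network tree of size $s$ and a function $f_e$ for each $e\in E$, as in Assumption 2. We seek an integer $\xi\in\hat L$ that minimizes $f(\xi)=\sum_{e\in E}f_e(\xi_e)$. Port elements have neither costs nor bounds. In this section $\beta=\log(2sUW)$.

We may assume that $\xi=0$ is feasible. Indeed, as in Ahuja, Hochbaum and Orlin [2003], we can extend each function beyond its bounds to $[-U,U]$ with slopes $\pm(2sW+1)$. An integer vector that violates an original bound then costs more than every feasible one.

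Fix a parameter $k\ge2$, and give node $v$ the weight $|E_v|$. Root the tree. Working upward, mark a node and set aside its remaining subtree whenever that subtree has weight more than $s/k$. Mark also the root and all lowest common ancestors of marked nodes. We call the $O(k)$ marked nodes *hubs*, and the components of the remaining forest *clusters*.

Each cluster has size at most $s/k$ and is adjacent to one or two hubs. We call it a *leaf cluster* or a *link cluster* accordingly. Its *boundary* consists of its ports with hubs. Each element of $E$ that lies in a hub is treated as a further leaf cluster, whose space is $\mathbb R$ and whose boundary is that element.

A port is *linking* if it joins a hub to another hub or to a link cluster. There are $O(k)$ linking ports, although there may be many leaf clusters.

Let $\xi$ be the current integer solution. Define the residual costs

$$h_e(t)=f_e(\xi_e+t)-f_e(\xi_e),$$

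and let $h^*\le0$ be the minimum of $h=\sum_eh_e$ on $\hat L$. Write $h_R$ for the part of $h$ in cluster $R$. Put $V=2sU$.

A *pattern* of a cluster is a vector on its boundary that is zero or a signed unit vector on each port. A cluster has at most 49 patterns. For each cluster $R$, pattern $p$ and power of two $\alpha$ with $1\le\alpha\le V$, we compute a cheapest integer vector of $R$ with boundary value $\alpha p$, if one exists. Let $\gamma_R(p,\alpha)$ be its residual cost.

This computation is a recursive call on the tree $R$. Each boundary element $a$ receives the cost $\Omega|t-\alpha p_a|$ on $[-\alpha,\alpha]$, where the integer $\Omega$ exceeds the range of $h_R$.

Let $\psi_{R,p}$ be the lower convex envelope of $(0,0)$ and the points $(\alpha,\gamma_R(p,\alpha))$. The *model* has a variable $t_{R,p}$ in the domain of each $\psi_{R,p}$, and a vector $\zeta^v\in L_v$ for each hub $v$:

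$$\text{Minimize } \sum_{R,p}\psi_{R,p}(t_{R,p}) \tag{7a}$$

subject to

$$\text{the hub vectors equal } \textstyle\sum_pt_{R,p}\,p \text{ on the boundary of each cluster } R, \tag{7b}$$

$$\text{adjacent hubs agree on their port, and } \|\zeta^v\|_\infty\le V \text{ for all } v. \tag{7c}$$

**Lemma 10.** *The optimal value of (7) is at most $h^*/2$. A solution of (7) with value $\theta$ yields a vector $d\in\hat L$ with $h(d)\le\theta/49$.*

**Proof.** Decompose an integer minimizer of $h$ conformally into circuit vectors of $\hat L$. Discard those that vanish on $E$; at most $V$ remain. Modify them by Lemma 3, so that each has a pattern on the boundary of every cluster. This does not change them on $E$.

Suppose that $q$ of these vectors have pattern $p$ on cluster $R$, and let $d^{R,p}$ be their sum restricted to $R$. A convex function that vanishes at 0 is superadditive on numbers of equal sign. Hence

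$$\sum_{R,p}h_R(d^{R,p})\le h^*. \tag{8}$$

If $q\ge1$, let $\alpha$ be the power of two with $q/2<\alpha\le q$. The vector $(\alpha/q)d^{R,p}$ has boundary value $\alpha p$. The space of $R$ is regular by Lemma 2. Integrality and convexity therefore give $\gamma_R(p,\alpha)\le(\alpha/q)h_R(d^{R,p})$, and so

$$\psi_{R,p}(q/2)\le\frac{q}{2\alpha}\,\gamma_R(p,\alpha)\le\frac12h_R(d^{R,p}).$$

Set $t_{R,p}=q/2$, and let the hub vectors be half the sum of all the modified circuit vectors. This solution is feasible, and its value is at most $h^*/2$ by (8).

Conversely, each $t_{R,p}$ determines a convex combination of at most two of the stored vectors, counting zero as stored. This combination has boundary value $t_{R,p}\,p$ and cost at most $\psi_{R,p}(t_{R,p})$. Add these combinations over $p$, join them to the hub vectors, and divide by 49. In each cluster the result is an average of 49 vectors, some of them zero. Convexity gives the claimed bound. ♦

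We use the following result of van den Brand et al. [2023]: a minimum cost flow problem with $a$ arcs and $b$-bit integer data can be solved deterministically in $a^{1+o(1)}b^{O(1)}$ time. Optimal integer potentials are obtained within the same bound (Chen et al. [2022, Lemma C.9]).

**Lemma 11.** *The model can be solved exactly in $s^{1+o(1)}(k\beta)^{O(1)}$ time. The resulting vector $d$ has a common denominator of $(k\beta)^{O(1)}$ bits.*

**Proof.** Dualize the $O(k)$ equations on the linking ports, with multipliers $\pi$. The Lagrangian subproblem separates. A link cluster contributes at most 49 problems in one variable each.

Consider a hub $v$. A nonzero pattern of a leaf cluster involves just one element. So each boundary element $a$ of a leaf cluster satisfies $\zeta^v_a=t^+-t^-$, for two variables that occur in no other equation. Minimizing over them leaves a convex cost on $\zeta^v_a$ with $O(\beta)$ integer breakpoints. The elements of linking ports have linear costs. The problem at $v$ is therefore to minimize an explicit separable piecewise linear convex function over $L_v$.

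For a circulation space, this is a minimum cost flow problem with $O(\beta)$ parallel arcs per element. For a tension space, it is a dual network flow problem. The transformation of Ahuja, Hochbaum and Orlin [2003, Sections 2 and 3] turns it into a minimum cost flow problem of the same size, whose potentials give the solution. A space on at most ten elements gives a linear program with $O(\beta)$ variables. In every case we obtain an integer optimum. All slopes have denominators that are powers of two up to $V$ or differences of two such powers, so they have a common denominator of $\beta^{O(1)}$ bits.

Let $\sigma$ range over the integer solutions of (7) without the linking equations. Let $c(\sigma)$ be the cost of $\sigma$, and $e(\sigma)$ its vector of errors in those equations. By linear programming duality, the optimal value of (7) equals

$$\max\{\theta:\ \theta\le c(\sigma)+\pi^{\mathsf T}e(\sigma)\text{ for all }\sigma\}. \tag{9}$$

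This program has $O(k)$ variables, and each inequality has $(k\beta)^{O(1)}$ bits. The Lagrangian subproblem is a separation oracle for it. The ellipsoid method therefore solves (9) with $(k\beta)^{O(1)}$ oracle calls on numbers of $(k\beta)^{O(1)}$ bits. It also finds a basic optimal dual solution that uses only inequalities returned by the oracle (Grötschel, Lovász and Schrijver [1988, Sections 6.4 and 6.5]).

That dual solution is a convex combination of $O(k)$ solutions $\sigma$, with zero error and optimal cost. Its coefficients have $(k\beta)^{O(1)}$ bits. We apply the construction of Lemma 10 to each $\sigma$, part by part, and take the same combination to obtain $d$. ♦

The complete algorithm follows.

```
algorithm optimize;
begin
    choose the hubs and set ξ := 0;
    repeat
        compute all values γ_R(p, α) by recursive calls;
        solve the model to obtain d, with common denominator q;
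        let 2^b be the power of two with q ≤ 2^b < 2q;
        round (q / 2^b) d to an integer vector d' by Lemma 4;
        δ := h(d');  ξ := ξ + d';
    until δ = 0;
end;
```

**Theorem 2.** *Given a network tree of size $s$ and cost functions that satisfy Assumption 2, we can find an integer minimizer, or establish infeasibility, deterministically in $O(s^{1+\varepsilon}\beta^{O(1/\varepsilon)})$ time for every fixed $\varepsilon\in(0,1]$. If $\beta=s^{o(1)}$, then $s^{1+o(1)}$ time suffices.*

**Proof.** By induction, the recursive calls return exact solutions. Since $1/2<q/2^b\le1$, Lemmas 10 and 4 give

$$h(d')\le h(d)/2\le h^*/196.$$

So each iteration removes at least a fraction $1/196$ of the optimality gap, and the algorithm stops only at an optimum. The gap is an integer and is initially at most $2^{O(\beta)}$. Hence there are $O(\beta)$ iterations.

A tree of size less than $k$ consists of hubs alone and needs no recursion. The depth of the recursion is therefore $O(1+\log s/\log k)$. Each level multiplies $U$ by $O(s)$, and multiplies $W$ by a polynomial in $s$ and the current $U$. All subproblems thus have data of $\beta^{O(1)}$ bits. The entries of $d'$, including those on ports, exceed by at most 1 the larger of $V$ and the entries of the stored vectors. So the returned vectors also have entries of $\beta^{O(1)}$ bits.

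By Lemmas 11 and 4, the running time satisfies

$$T(s)\le\beta^{O(1)}\sum_RT(s_R)+s^{1+o(1)}(k\beta)^{O(1)},$$

where the sum is over the clusters that are subtrees. Their sizes satisfy $s_R\le s/k$ and $\sum_Rs_R\le s$. Consequently,

$$T(s)\le s^{1+o(1)}\,k^{O(1)}\,\beta^{O(1+\log s/\log k)}.$$

For the first bound take $k=s^{c\varepsilon}$, with a sufficiently small constant $c>0$. For the second take $\log k=\sqrt{\log s\,\log\beta}$. ♦

We repeat the algorithm of Theorem 1 until it succeeds, and then apply Theorem 2 with $s=O(N\log N)$. This gives our main result.

**Theorem 3.** *Under Assumptions 1 and 2, problem (1) can be solved exactly, or found infeasible, in $\tilde O(mn)+O(N^{1+\varepsilon}\beta^{O(1/\varepsilon)})$ expected time for every fixed $\varepsilon\in(0,1]$. The answer is always correct. If $\beta=N^{o(1)}$, and in particular if $U$ and $W$ are polynomially bounded in $N$, the expected time is $\tilde O(mn)+N^{1+o(1)}=(mn)^{1+o(1)}$.*

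## 6. Applications

**Application 1. Totally Unimodular Linear and Integer Programs**

Consider the problem $\min\{c^{\mathsf T}\mu: A\mu\le b,\ \mu\ge0\}$. Suppose that $A$ is totally unimodular, that $b$ and $c$ are polynomially bounded integer vectors, and that an optimum exists. The inverse of every basis of $[A\ I]$ has entries in $\{0,\pm1\}$. So a basic optimal solution is integer, and its variables and slacks are at most $\|b\|_1$. With these bounds the problem is an instance of (1). Theorem 3 finds an optimal integer solution in $\tilde O(mn)+N^{1+o(1)}$ expected time. For a square matrix this is $\tilde O(n^2)$.

**Application 2. Testing Total Unimodularity**

Theorem 1 tests total unimodularity in $\tilde O(mn)$ time. It never accepts a matrix that is not totally unimodular, and it accepts a totally unimodular one with high probability. For a matrix given as an array, the bound is optimal up to logarithmic factors. To see this, take a matrix whose first row and first column consist of ones and whose other entries are zero. It is totally unimodular, but changing any one of its zeros to $-1$ creates a subdeterminant equal to $-2$.

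**Application 3. Repeated Optimization over One Matrix**

Lagrangian relaxation and branch-and-bound often solve (1) many times with the same totally unimodular matrix, changing only the costs and the bounds. The network tree depends on $A$ alone. Once it has been computed, each instance with polynomially bounded integer data is solved deterministically in $N^{1+o(1)}$ time, without reading $A$ again.
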